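# Exact Cross-Entropy Scaling Laws for a Random-Features Bigram Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural scaling laws are measured in cross-entropy, whereas the exactly solved bigram model with a width bottleneck uses squared loss. We solve the cross-entropy problem. For a softmax bigram model with vocabulary size $d$, Gaussian embeddings of width $N$ and randomly ordered successors, we prove that the optimal regret is asymptotically the value of a variational problem in one Gaussian variable. The formula holds although the number of classes far exceeds the width. We evaluate it for every pair of Zipf exponents, $\alpha$ for contexts and $\kappa$ for successors, and obtain the leading constants. In the supercritical regime the width exponent is $\max(\alpha,\kappa)-1$, while squared loss sees only $\alpha$. At $\alpha=\kappa=1$ and $N=d^\beta$, the normalized regret tends to $(1-\beta)^3/3$, and learned embeddings cannot improve this limit.

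## 1 Introduction

The cross-entropy of a language model falls predictably with its parameter count (Kaplan et al., 2020). To see how much of this follows from token statistics, Enoch and Dohmatob (2026) placed a random embedding bottleneck in a Zipfian bigram model and computed its regret under squared loss. The optimal predictor is then a projection, and the next-token distribution enters the capacity term only as a prefactor.

Cross-entropy poses a different problem. A softmax can store a few likely successors of each context and tolerate large errors on the other logits, and its normalizer couples all $d$ outputs. How much cross-entropy does a given width cost? Which statistics of the language determine that cost?

### 1.1 Contributions

**– A variational formula.** Theorem 1 determines the regret for general context frequencies and successor profiles under a mild tail condition. In the formula, every logit starts as Gaussian noise, and each of the $Nd$ parameters buys one unit of squared displacement.

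**– The full Zipf phase diagram.** Theorem 2 gives exact asymptotics for all $\alpha\ge0$, $\kappa>0$ and $N=d^{\beta+o(1)}$ with $0<\beta<1$. The width dependence departs from the squared-loss law exactly when $\kappa\ge\max(1,\alpha)$.

**– Learned embeddings.** Theorem 3 shows that optimizing the embeddings gains nothing at leading order when $\max(\alpha,\kappa)\le1$, and at most a polylogarithmic factor otherwise.

**– Gaussian comparison with many classes.** The main technical step shows that the $d$ softmax normalizers gain nothing from their dependence on the embeddings.

### 1.2 Related work

**Zipfian bigram models.** Kunstner and Bach (2025) study optimization of the full-width model under squared loss, and Enoch and Dohmatob (2026) add the bottleneck. Benhaim, Bach and Kunstner (2026) analyze the full-width model under cross-entropy at $\alpha=\kappa=1$. The integral behind our critical law appears in their analysis of gradient descent. They leave limited capacity open.

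**Finite-capacity memories and the softmax bottleneck.** Cabannes, Dohmatob and Bietti (2024) derive scaling laws for retrieval error. Yang et al. (2018) identify the rank obstruction for softmax models. Zucchet, Lee and Linderman (2026) find, up to logarithms, how many uniform distributions on random supports a softmax head can store. Their converse counts sign patterns, following a method that goes back to Alon, Frankl and Rödl (1985). We use that method for Theorem 3. Theorems 1 and 2 give the value of the loss when the table cannot be stored.

**Exact asymptotics for classification.** Budgets of squared Gaussian displacement appear in Gardner (1988), and in Wasserstein form in Montanari and Zhou (2022). The multiclass results of Loureiro et al. (2021) and the matrix min–max theorem of Ghane, Malik and Hassibi (2026) keep the number of classes fixed. We need $d\gg N$ classes, heavy-tailed weights, and relative accuracy for a loss that can be polynomially small. Our proof starts from Gordon's (1988) inequality. Its tilting step is in the spirit of the measure decompositions of Eldan (2020).

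## 2 Theoretical Setup

Let $p$ and $\pi$ be positive probability vectors on $[d]$. Context $i$ has frequency $p_i$, and its successor of rank $k$ has conditional probability $\pi_k$. Write $w_{ik}=p_i\pi_k$ and $\Lambda=\log d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$.

**Assumption 1.** (i) **Random successor orders.** We have $\pi_{j\mid i}=\pi_{\tau_i(j)}$ for independent uniform permutations $\tau_1,\dots,\tau_d$.

(ii) **Random embeddings.** The matrix $\Omega\in\mathbb R^{d\times N}$ has independent standard Gaussian rows $\omega_i$, independent of the permutations.

Some assumption on the orders is needed: if they all agree, the log-probabilities have rank one.

### 2.1 A Capacity-Constrained Softmax Bigram Model

For $\Theta\in\mathbb R^{N\times d}$ with columns $\theta_j$, the logits are $z_{ij}=\omega_i\cdot\theta_j$. The population regret relative to the unconstrained model is

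$$R(N)=\inf_\Theta\sum_i p_i\,\mathrm{KL}\big(\pi_{\cdot\mid i}\,\big\|\,\mathrm{softmax}(z_{i\cdot})\big).$$

Let $R_0\le\Lambda$ be the regret of $\Theta=0$, and let $R^{\rm learn}(N)$ be the infimum over both $\Omega$ and $\Theta$. With $\varphi(y)=e^y-1-y$, the standard Poisson form of the softmax loss is

$$R(N)=\inf_{\Theta,\;b\in\mathbb R^d}\sum_{i,j}p_i\pi_{j\mid i}\,\varphi(z_{ij}-b_i-\log\pi_{j\mid i}).\tag{1}$$

The optimal $b_i$ is the normalizer $\log\sum_je^{z_{ij}}$.

### 2.2 A Tail Condition

Let $w_{\min}=\min w_{ik}$, and define

$$T(x)=d^2w_{\min}+\big(\text{sum of all but the }\lfloor xd\rfloor\text{ largest }w_{ik}\big).$$

**Assumption 2.** As $d\to\infty$, we have $\log N/\log\Lambda\to\infty$. For a constant $C_0>1$,

$$N\le(1-1/C_0)d,\qquad w_{\min}\ge d^{-C_0},\qquad T(N/\Lambda^3)\le\Lambda^{C_0}T(\Lambda N).$$

All Zipf laws satisfy the last two conditions (Appendix A.4), at both sublinear and proportional width.

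## 3 Main Results

### 3.1 A Variational Formula

Let $g\sim\mathcal N(0,1)$. A *rule* consists of a noise level $\sigma>0$, offsets $b_i\in\mathbb R$ and displacement functions $\delta_{ik}(g)$. Define

$$\boxed{\;\Phi(x)=\inf\Big\{\sum_{i,k}w_{ik}\,\mathbb E\,\varphi\big(\sigma(g+\delta_{ik}(g))-b_i-\log\pi_k\big)\;:\;\sum_{i,k}\mathbb E\,\delta_{ik}(g)^2\le xd\Big\}.\;}\tag{2}$$

We call the first sum the *cost*, the second the *budget*, and the argument of $\varphi$ the *residual*. The problem is convex in $(\sigma,b,\sigma\delta)$.

**Theorem 1.** *Under Assumptions 1 and 2, for all fixed $\varepsilon\in(0,1)$ and $A>0$, w.o.p.*

$$(1-\varepsilon)\,\Phi((1+\varepsilon)N)-\frac{T(N)}{\Lambda^{A}}\;\le\;R(N)\;\le\;(1+\varepsilon)\,\Phi((1-\varepsilon)N)+\frac{T(N)}{\Lambda^{A}}.$$

*The lower bound remains true if (2) is restricted to $\Lambda^{-C}\le\sigma\le\Lambda^C$, for a suitable $C=C(A,C_0)$.*

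Formula (2) is the counterpart of the fixed point of Enoch and Dohmatob. For squared loss with targets $t_i$ and a multiplier $\nu$, minimizing over the displacements of one column gives

$$\sum_i\frac{p_i\nu}{p_i+\nu}(\sigma^2+t_i^2)-\nu\sigma^2N.$$

Stationarity in $\sigma$ is their equation $N=\sum_ip_i/(p_i+\nu)$.

### 3.2 Sketch of Proof of Theorem 1

For fixed $b$, problem (1) splits into $d$ regressions, one per column, and Gordon's inequality applies to each. This gives the upper bound. The lower bound must allow $b$ to depend on $\Omega$. A union bound fails, because there are $e^{\widetilde O(d)}$ offset vectors and Gordon's inequality gives failure probability only about $e^{-N}$.

Suppose some $b$ made a random column unusually cheap with non-negligible probability. Tilting the law of that column makes its parameter vector sub-Gaussian, with small variance in every direction, around a center that can be absorbed into $b$. The column then stays cheap when every embedding moves by a polylogarithmic distance.

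We show that, for all $b$ simultaneously, such moves can steer the embeddings out of any prescribed unlikely event, after a small fraction of rows is discarded. This contradicts the bound for fixed offsets. Appendix A contains the complete proof.

### 3.3 Explicit Scaling Laws

Put $L=\log(d/N)$ and, for $s>0$ and $x\ge0$,

$$\chi(s,x)=\max_{0\le t\le\sqrt{2x}}\Big(t+\frac{x-t^2/2}{s}\Big)=\begin{cases}x/s+s/2,&s^2\le2x,\\ \sqrt{2x},&s^2>2x.\end{cases}$$

**Theorem 2.** *Under Assumption 1, let $p_i\propto i^{-\alpha}$ and $\pi_k\propto k^{-\kappa}$ with $\alpha\ge0$ and $\kappa>0$. Suppose $\log N/\log d\to\beta\in(0,1)$. The following hold in probability and in expectation.*

*(i) **(Subcritical and critical exponents.)***

$$\frac{R(N)}{R_0}\longrightarrow\begin{cases}1,&\alpha<1,\ \kappa<1,\\ 1-\beta,&\alpha=1,\ \kappa<1,\\ (1-\beta)^2,&\alpha<1,\ \kappa=1,\\ (1-\beta)^3/3,&\alpha=\kappa=1.\end{cases}$$

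*(ii) **(Successor-limited.)** If $\kappa>\max(1,\alpha)$, then*

$$R(N)\sim\frac{(2\kappa-1)^{\kappa-1}}{\zeta(\kappa)}\Big(\frac{\kappa}{(\kappa-1)(\kappa-\alpha)}\Big)^{\kappa}\;dp_d\;N^{1-\kappa}L^{\kappa}.$$

*(iii) **(Equal supercritical exponents.)** If $\kappa=\alpha>1$, then*

$$R(N)\sim\frac{\big(2\kappa/(2\kappa-1)\big)^\kappa}{2(\kappa-1)\zeta(\kappa)^2}\;\min_{s>0}\Big\{s\Big(\int_0^1\chi(s,x)^{2-1/\kappa}dx\Big)^{\kappa}\Big\}\;(Nd)^{1-\kappa}L^{2\kappa}.$$

*(iv) **(Context-limited.)** If $\alpha>\max(1,\kappa)$, then $R(N)\sim\mathcal C\,\zeta(\alpha)^{-1}\,d\pi_d\,N^{1-\alpha}$, where $0<\mathcal C<\infty$ is*

$$\mathcal C=\inf\int_0^\infty\!\!\int_0^1x^{-\alpha}u^{-\kappa}\,\mathbb E\,\varphi\big(\sigma(g+\delta(x,u,g))-b(x)+\kappa\log u\big)\,du\,dx.\tag{3}$$

*The infimum is over $\sigma>0$ and functions $b,\delta$ with $\iint\mathbb E\delta^2\le1$.*

Case (ii) has no squared-loss analogue. For $\alpha<1$, sublinear width removes a vanishing fraction of the squared-loss regret, yet the cross-entropy regret decays as a power of $N$. The asymptotically optimal rule in this case has diverging noise variance $\sigma^2=2(1-1/\kappa)L$. The two branches of $\chi$ reflect the freezing transition of the random energy model (Derrida, 1981).

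Case (i) connects capacity to training time. At $\alpha=\kappa=1$, Benhaim et al. (2026, Theorem 3.5) show that $d^\tau$ gradient steps on the full-width model leave relative error $(2-\tau)^3/3$ for $1\le\tau<2$. Setting $\tau=1+\beta$ gives our law. A limit of $Nd$ parameters thus costs the same, at leading order, as a limit of $Nd$ gradient steps.

### 3.4 Learned Embeddings

**Theorem 3.** *In the setting of Theorem 2, if $\max(\alpha,\kappa)\le1$, then $R^{\rm learn}(N)/R(N)\to1$ in probability. Otherwise $R^{\rm learn}(N)\ge\Lambda^{-C}R(N)$ w.o.p., for some $C=C(\alpha,\kappa)$.*

The same lower bounds hold for any fixed family of $e^{O(Nd\Lambda)}$ predictors. They therefore apply to every architecture with $O(Nd)$ weights of $O(\log d)$ bits each.

## 4 Concluding Remark

Under cross-entropy, capacity scaling is governed by the tail of the joint bigram frequencies. The unigram exponent alone determines neither the width exponent nor whether a narrow model learns anything.

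**Future Directions.** Our results concern population regret, Gaussian embeddings and independent successor orders. They are asymptotic, convergence may be logarithmically slow, and we report no experiments. The exact supercritical law for learned embeddings is not determined here. Theorem 3 suggests that large gains from representation learning require structure shared between contexts, which would be the natural next addition to (2).

# Appendix

## A Proof of Main Results

Throughout, $d$ is large, $\varepsilon$ is small and fixed, and $|\cdot|$ is the Euclidean norm.

Put $S=T(N/\Lambda^3)$. Call the $\lfloor Nd/\Lambda^3\rfloor$ pairs $(i,k)$ of largest weight *heavy*, and the others *light*. The light pairs have total weight at most $S$. By Assumption 2, it suffices to prove Theorem 1 with error $O(\Lambda^{-A}S)$ for every $A\ge1$.

To *fit* a pair means to choose its displacement so that its residual is zero. The *rank vector* of column $j$ is $\mathbf k^j=(\tau_i(j))_{i\le d}$. It is uniform on $[d]^d$.

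### A.1 Four Lemmas

**Lemma 1 (Gordon).** *Let $G\in\mathbb R^{n\times N}$, $g\in\mathbb R^n$ and $h\in\mathbb R^N$ have independent standard Gaussian entries.*

*(a) For closed $\mathcal Z$, $\;\mathbb P(G\xi\in\mathcal Z\text{ for some }|\xi|=1)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal Z)\le|h|)$.*

*(b) For nonempty compact convex $\mathcal Z$, $\;\mathbb P(G\xi\notin\mathcal Z\text{ for all }|\xi|\le1)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal Z)\ge|h|)$.*

*Proof.* Gordon's inequality states that, for unit vectors $\xi_a,y_b$ and numbers $\psi_{ab}$ depending continuously on indices in compact sets,

$$\mathbb P\big(\min_a\max_b\,(y_b^\top G\xi_a+\psi_{ab})\le0\big)\le2\,\mathbb P\big(\min_a\max_b\,(g\cdot y_b+h\cdot\xi_a+\psi_{ab})\le0\big).$$

For (a), reduce to compact $\mathcal Z$ and take $a=(\xi,z)$ and $\psi=-y\cdot z$. The right-hand min–max is $\operatorname{dist}(g,\mathcal Z)-|h|$.

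For (b), separation gives a unit $y$ with $\max_\xi y^\top G\xi<\min_{z\in\mathcal Z}y\cdot z$. Apply the inequality to $G^\top$ with $\psi=-\min_z y\cdot z$. The right-hand min–max is at least $|h|-\operatorname{dist}(g,\mathcal Z)$. ∎

**Lemma 2 (Carlen, Lieb and Loss).** *For nonnegative $F_j$, $\;\mathbb E\prod_jF_j(\mathbf k^j)\le\prod_j\big(\mathbb EF_j(\mathbf k^j)^2\big)^{1/2}$.*

*Proof.* Carlen, Lieb and Loss (2006) prove $\mathbb E\prod_jf_j(\tau(j))\le\prod_j(\mathbb Ef_j(\tau(j))^2)^{1/2}$ for one uniform permutation. Apply this to $\tau_1,\dots,\tau_d$ in turn. ∎

**Lemma 3 (Trimming).** *A rule with $\sigma\ge\Lambda^{-C}$ can be changed, keeping $\sigma$ and adding $o(1)$ to the budget, so that $|b_i|\le(\sigma+C_0)\Lambda$ and each new residual lies between zero and the old one. The new displacements, and those needed to fit any pair, have size at most $|g|+\Lambda^{C+2}$.*

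*Proof.* Clip $b_i$ to the stated range. Let $r$ and $r'$ be the values of $\sigma g-b_i-\log\pi_k$ before and after clipping. When $|g|\le\Lambda$, $r'$ lies between $0$ and $r$. On this event, replace $\sigma\delta_{ik}$ by its projection onto the segment from $0$ to $-r'$. This does not increase $|\delta_{ik}|$, and it moves the residual toward zero without crossing it. When $|g|>\Lambda$, fit the pair. This adds at most $d^2\Lambda^{O(1)}e^{-\Lambda^2/2}$ to the budget. ∎

For the last lemma, a *configuration* consists of $Q\le d$ stacks, each holding $d$ vectors of $\mathbb R^N$.

**Lemma 4 (Steering).** *Let $\mathcal B$ be a fixed set of configurations with standard Gaussian measure less than $1/3$. W.o.p., for every $a\in[Q]^d$ there are a set $D\subset[d]$ and vectors $\tilde\omega_i$, $i\notin D$, such that:*

- *$|D\cap[n]|\le n/\Lambda^2$ for all $n\le d$, and $|\tilde\omega_i-\omega_i|\le\Lambda^2$ for all $i\notin D$;*
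- *placing each $\tilde\omega_i$, in order, in the next free position of stack $a_i$ gives a partial configuration that has a completion outside $\mathcal B$.*

*Proof.* Fix $a$ and process the rows in order. Let $V$ be the probability of $\mathcal B$ when the free positions are filled with fresh Gaussians. Let $V(x)$ be its value after $x$ is placed on stack $a_i$.

The Gaussian mean of $V(x)$ is $V$. By Markov's inequality, $\mathcal K=\{x:V(x)\le(1+1/d)V\}$ has measure at least $1/(d+1)$. If $\operatorname{dist}(\omega_i,\mathcal K)<\Lambda^2$, place a point $\tilde\omega_i\in\mathcal K$ within that distance, taken from a countable dense subset to ensure measurability. Otherwise put $i$ in $D$. At the end $V\le e/3<1$, so the required completion exists.

The set $\mathcal K$ depends only on earlier rows. We use Gaussian concentration in the form

$$\mathbb P(\omega\in\mathcal K)\,\mathbb P(\operatorname{dist}(\omega,\mathcal K)\ge u)\le e^{-u^2/4}.$$

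It shows that $i\in D$ has conditional probability at most $e^{-\Lambda^4/8}$. Hence $\mathbb P(|D\cap[n]|>n/\Lambda^2)\le2^ne^{-n\Lambda^2/8}$.

The set $D\cap[n]$ depends on $a$ only through $a_1,\dots,a_n$. The total failure probability over all $a$ and $n$ is therefore at most $\sum_{n\ge1}(2Q)^ne^{-n\Lambda^2/8}=d^{-\omega(1)}$. ∎

### A.2 Proof of Theorem 1: Upper Bound

Take a rule with budget at most $(1-\varepsilon)Nd$ and cost at most $\Phi((1-\varepsilon)N)+\Lambda^{-A}S$.

We first raise its noise level. Let $s=\Lambda^{-A}$, let $g''$ be an independent Gaussian, and write $\sigma g+sg''=\sigma'g'$ with $\sigma'^2=\sigma^2+s^2$. Use the displacement $(\sigma\delta-sg'')/\sigma'$ on heavy pairs and $\sigma\delta/\sigma'$ on light pairs.

The budget grows by at most $Nd/\Lambda^3$, and heavy residuals are unchanged. Since $e^y\le2(\varphi(y)+1)$, light pairs satisfy

$$\mathbb E_{g''}\varphi(y+sg'')\le\varphi(y)+2s^2(\varphi(y)+1).$$

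Replace the displacements by their conditional means given $g'$, which by Jensen's inequality increases neither budget nor cost. Then trim. The resulting rule, again written $(\sigma,b,\delta)$, has budget at most $(1-\varepsilon+o(1))Nd$ and cost at most $(1+o(1))\Phi((1-\varepsilon)N)+O(\Lambda^{-A}S)$.

For a rank vector $\mathbf k$ and a standard Gaussian $g\in\mathbb R^d$, put

$$\delta=(\delta_{ik_i}(g_i))_i,\qquad F_{\mathbf k}(z)=\sum_iw_{ik_i}\varphi(\sigma z_i-b_i-\log\pi_{k_i}),\qquad c(\mathbf k)=\mathbb E_gF_{\mathbf k}(g+\delta).$$

Then $\sum_jc(\mathbf k^j)$ is exactly the cost of the rule.

Truncating at $|g_i|\le\Lambda$ and applying Bernstein's inequality gives $|\delta|^2\le(1-\varepsilon/2)N$ w.o.p. over $(\mathbf k,g)$. So, w.o.p. over $\mathbf k$, this event has conditional probability at least $1-\varepsilon/4$.

Fix such a $\mathbf k$. The set $\mathcal Z=\{F_{\mathbf k}\le(1+\varepsilon)c(\mathbf k)\}$ is compact and convex. By Markov's inequality it contains $g+\delta$ with probability at least $\varepsilon/2$. Thus $\operatorname{dist}(g,\mathcal Z)^2\le(1-\varepsilon/2)N$ with probability at least $\varepsilon/4$. Since distance is 1-Lipschitz, Gaussian concentration gives $\operatorname{dist}(g,\mathcal Z)<|h|$ w.o.p.

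By Lemma 1(b) and a union bound, every column $j$ has a vector $\theta_j$ whose contribution to (1) is at most $(1+\varepsilon)c(\mathbf k^j)$. Summing over $j$ and adjusting $\varepsilon$ completes the proof. ∎

### A.3 Proof of Theorem 1: Lower Bound

Consider the rule with $\sigma=1$ and $b_i=-\log\min_k\pi_k$ that fits heavy pairs and has $\delta=0$ on light pairs. Its budget is $O(Nd/\Lambda)$, and its cost shows that

$$\Phi(N/2)\le C_1\Lambda S.\tag{4}$$

Subtracting a common vector from all columns leaves the softmax unchanged, so we assume $\sum_j\theta_j=0$.

**Step 1: Most columns have small norm.** *There is $\rho=\Lambda^{O(1)}\ge1$ such that, w.o.p., every $\Theta$ with regret at most $C_1\Lambda S$ has $|\theta_j|\le\rho$ for all but $\varepsilon d$ columns.*

By Assumption 2, one of the two terms in $T(\Lambda N)$ is at least $\Lambda^{-C_0}S/2$.

Suppose first that it is $d^2w_{\min}$. From $\varphi(y)\ge|y|-1$ we get $\sum_{ij}|z_{ij}-b_i|\le d^2\Lambda^{O(1)}$. The rows of $(z_{ij})$ sum to zero, so $\sum|z_{ij}|\le2\sum|z_{ij}-b_i|$.

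For small $c>0$, the ball $\{\|z\|_1\le cd\}$ is w.o.p. at squared distance at least $(1-1/(2C_0))d$ from $g$. To see this, pair $g-z$ with the vector $g$ clipped at a large constant. Lemma 1(a) then gives $\|\Omega\theta\|_1\ge cd|\theta|$ for all $\theta$. Hence $\sum_j|\theta_j|\le d\Lambda^{O(1)}$, and the claim follows.

In the other case, $n=\lfloor\Lambda Nd\rfloor<d^2$. Choose $\mu>0$ so that the numbers $u_{ik}=\min(w_{ik},\mu)$ have sum $S'=n\mu$. At most $n$ weights exceed $\mu$, so $S'\ge\Lambda^{-C_0}S/2$. Put $c_i=\sum_ku_{ik}\le d\mu$. Since $\varphi(y)\ge(-y-1)_+$, the regret is at least

$$\sum_ic_ib_i-\sum_j\theta_j\cdot\sum_iu_{i\tau_i(j)}\omega_i-(C_0\Lambda+1)S'.$$

The normalizers satisfy $b_i\ge(z_{ij})_+$ for every $j$. By symmetrization, contraction and concentration, w.o.p. all unit vectors $\theta$ satisfy

$$\sum_ic_i(\omega_i\cdot\theta)_+\ge S'/\sqrt{2\pi}-O\big(\sqrt{Nd\mu S'}\big)\ge S'/3.$$

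Also, w.o.p., $\sum_j|\sum_iu_{i\tau_i(j)}\omega_i|\le2\sqrt{Nd\mu S'}=o(S')$. The regret is therefore at least $S'(\max_j|\theta_j|/4-O(\Lambda))$, which proves the claim.

**Step 2: A capped loss and its scalar lower bound.** Set

$$\eta=\Lambda^{-A-1},\qquad s_0=\eta/\Lambda,\qquad\nu=S/(Nd).$$

Let $\Phi_*$ be the value of (2) at $x=(1+5\varepsilon)N$, with $\sigma$ restricted to $[s_0,3\rho]$. Define $\ell$ by

$$d\ell=(1-3\varepsilon)\Phi_*-2\Lambda^{-A}S.$$

We may assume $\ell>0$. The rule used in (4) shows $d\ell\le C_1\Lambda S$.

Round each $p_i$ down to a power $\bar p_i$ of $1+\varepsilon$. This partitions the contexts into $O(\Lambda)$ *classes*. Call $I\subset[d]$ *full* if it contains at least a fraction $1-\varepsilon$ of every class. For a power $M$ of $\Lambda$ chosen below, let

$$f^{(r)}_{ik}(z)=\min\Big\{M\nu,\ \min_{|v|\le r\eta}\bar p_i\pi_k\,\varphi(z+v-\log\pi_k)\Big\}.$$

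*Claim. Fix a full set $I$, offsets $(b_i)_{i\in I}$ and $\sigma\in[s_0,3\rho]$. Let $k$ be uniform on $[d]$ and independent of $g$. No displacements $\delta_{ik}(g)$, even randomized ones, satisfy both*

$$\sum_{i\in I}\mathbb E\,\delta_{ik}^2\le(1+2\varepsilon)N,\qquad\sum_{i\in I}\mathbb E\,f^{(4)}_{ik}\big(\sigma(g+\delta_{ik})-b_i\big)\le\ell+\Lambda^{-A}N\nu.\tag{5}$$

Suppose they did. Multiply (5) by $d$ to turn the averages over $k$ into sums, and trim, which does not increase $f^{(4)}$. Pairs are now fitted whenever $|g|>\Lambda$. We pass from $f^{(4)}$ to the loss $\bar p_i\pi_k\varphi$ as follows.

- Where the cap $M\nu$ is attained, fit the pair. The expected number of such pairs is $O(\Lambda Nd/M)$. Each needs squared displacement $O(\Lambda^{2A+8})$, so $M=\Lambda^{2A+10}$ makes the added budget $o(Nd)$.
- On the remaining heavy pairs, add $v/\sigma$ to the displacement, where $v$ attains the inner minimum. Since $|v/\sigma|\le4\Lambda$, these changes have total squared norm $O(Nd/\Lambda)$.
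- On the remaining light pairs, use $\varphi(y)+1\le e^{8\eta}(\varphi(y+v)+1)$, which follows from $|\varphi'|\le2(\varphi+1)$.

This gives a rule on $I$ with budget at most $(1+3\varepsilon)Nd$. With weights $\bar p$, its cost is at most $e^{8\eta}(d\ell+2\Lambda^{-A}S)$.

Average $(b_i,\delta_{ik})$ over the extra randomness and over the members of $I$ in each class, and assign the average to the whole class. By convexity, budget and cost grow by a factor of at most $1/(1-\varepsilon)$. Restoring $p$ multiplies the cost by at most $1+\varepsilon$. The resulting rule is admissible for $\Phi_*$ and has cost at most

$$e^{8\eta}\,\frac{1+\varepsilon}{1-\varepsilon}\,(1-3\varepsilon)\,\Phi_*<\Phi_*.$$

This contradiction proves the claim.

**Step 3: Fixed offsets.** *For every fixed full $I$ and fixed offsets,*

$$\mathbb P_{\Omega,\mathbf k}\Big(\exists\,|\xi|\le2\rho:\ \sum_{i\in I}f^{(3)}_{ik_i}(\omega_i\cdot\xi-b_i)\le\ell\Big)\le\exp\big(-N/\Lambda^{O(1)}\big).\tag{6}$$

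Append an independent Gaussian column to $\Omega$. With probability at least $1/2$, its entries are bounded by $\Lambda$. Append to $\xi$ a coordinate in $[0,s_0]$ so that the new norm $\sigma$ has $\sigma^2/s_0^2$ a positive integer. Each logit changes by at most $\eta$, and there are $\Lambda^{O(1)}$ possible values of $\sigma$, all in $[s_0,3\rho]$.

Apply Lemma 1(a) conditionally on $\mathbf k$. We have $|h|^2\le(1+\varepsilon)N$ except with probability $e^{-cN}$. So it suffices to bound, for each $\sigma$, the probability that

$$\exists\,\delta:\quad|\delta|^2\le(1+\varepsilon)N,\qquad\sum_{i\in I}f^{(4)}_{ik_i}(\sigma(g_i+\delta_i)-b_i)\le\ell.\tag{7}$$

Because randomization is allowed, the least achievable loss in (5) is a finite, convex, nonincreasing function of the budget. Let $-\lambda$ be a subgradient at $(1+2\varepsilon)N$. The variables

$$X_i=\min_{t}\big[f^{(4)}_{ik_i}(\sigma(g_i+t)-b_i)+\lambda t^2\big]$$

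are independent and lie in $[0,M\nu]$. By the claim,

$$\sum_i\mathbb EX_i\ge\mu:=\ell+\Lambda^{-A}N\nu+\lambda(1+2\varepsilon)N.$$

Since $\ell\le C_1\Lambda N\nu$, event (7) implies

$$\sum_iX_i\le\ell+\lambda(1+\varepsilon)N\le(1-\Lambda^{-A-2})\mu.$$

By Chernoff's bound this has probability at most $\exp(-\Lambda^{-2A-4}\mu/(2M\nu))$. As $\mu\ge\Lambda^{-A}N\nu$, (6) follows, uniformly in $I$ and the offsets.

**Step 4: All offsets at once.** Call $\mathbf k$ *cheap for $b$* if some $|\theta|\le\rho$ has $\sum_{i\le d}f^{(1)}_{ik_i}(\omega_i\cdot\theta-b_i)\le\ell$. *We show that, w.o.p. over $\Omega$,*

$$\mathbb P_{\mathbf k}(\mathbf k\text{ is cheap for }b)\le e^{-\sqrt N}\qquad\text{for every }b\in\mathbb R^d.\tag{8}$$

W.o.p., $|\omega_i|\le2\sqrt N$ for all $i$. Let $\mathcal G$ be a grid of mesh $\eta$ in $[-5\rho\sqrt N,5\rho\sqrt N]$. For parameter vectors of norm at most $2\rho$, clipping an offset to this interval moves each residual toward zero without crossing it. Rounding to $\mathcal G$ then changes the residual by at most $\eta$.

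Use one stack for each pair consisting of a class and an offset in $\mathcal G$. There are $Q\le\sqrt N\Lambda^{O(1)}$ stacks. Choose an initial segment of every stack so that each class receives between $1-\varepsilon$ and $1$ times as many vectors as it has contexts. This specifies embeddings and offsets for a full set, up to relabeling within classes, which does not affect $f^{(3)}$.

Let $\mathcal B$ be the set of configurations in which, for some such choice, the event in (6) has $\mathbf k$-probability at least $e^{-N^{3/4}}$. By (6) and Markov's inequality, its measure is at most

$$(d+1)^Q\exp\big(N^{3/4}-N/\Lambda^{O(1)}\big)<1/3.$$

Order the contexts class by class, with smaller classes first, and apply Lemma 4. A class of size $n$ ends by position $O(\Lambda n)$, so it loses at most $O(n/\Lambda)$ rows to $D$. Hence $[d]\setminus D$ is always full.

Suppose (8) fails for some $b$. Choose a witness $\theta(\mathbf k)$ for each cheap $\mathbf k$, and let $m$ maximize

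$$Z(m)=\mathbb E_{\mathbf k}\Big[\mathbf 1_{\rm cheap}\;e^{-\sqrt N|\theta(\mathbf k)-m|^2}\Big].$$

Then $|m|\le\rho$ and $Z(m)\ge Z(0)\ge e^{-\sqrt N(1+\rho^2)}$. Let $\mathbb P'$ be the law on rank vectors with density proportional to the integrand, and put $\xi=\theta(\mathbf k)-m$. The inequality $Z(m+v)\le Z(m)$ reads

$$\mathbb E'e^{2\sqrt N\,v\cdot\xi}\le e^{\sqrt N|v|^2}\qquad\text{for all }v.$$

Consequently, for every nonzero vector $x$,

$$\mathbb P'(|x\cdot\xi|>\eta)\le2\exp\big(-\sqrt N\eta^2/|x|^2\big).\tag{9}$$

Let $b'$ be $b-\Omega m$, clipped and rounded to $\mathcal G$. Assign row $i$ to the stack given by its class and $b_i'$, and take $D$ and $\tilde\omega$ from Lemma 4. None of these depends on $\mathbf k$.

By (9), with $\mathbb P'$-probability at least $1/2$, we have $|(\tilde\omega_i-\omega_i)\cdot\xi|\le\eta$ for all $i\notin D$. On this event $|\xi|\le2\rho$ and

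$$\sum_{i\notin D}f^{(3)}_{ik_i}(\tilde\omega_i\cdot\xi-b'_i)\le\sum_{i}f^{(1)}_{ik_i}(\omega_i\cdot\theta(\mathbf k)-b_i)\le\ell.$$

Under the uniform law, the event has probability at least $Z(m)/2\ge e^{-N^{3/4}}$. Every completion of the stacks therefore lies in $\mathcal B$. This contradicts Lemma 4 and proves (8).

**Step 5: The actual columns.** Fix $\Omega$ satisfying (8). By Lemma 2, the probability that some $b\in\mathcal G^d$ makes at least $\varepsilon d$ of the vectors $\mathbf k^j$ cheap is at most

$$|\mathcal G|^d\,2^d\,e^{-\sqrt N\varepsilon d/2}=d^{-\omega(1)}.$$

Take any $\Theta$. If its regret exceeds $C_1\Lambda S$, it exceeds $d\ell$. Otherwise clip and round its normalizers to $\mathcal G$. By Step 1, at least $(1-2\varepsilon)d$ columns have norm at most $\rho$ and are not cheap for the rounded normalizers. Each contributes more than $\ell$ to (1). Thus $R(N)\ge(1-2\varepsilon)d\ell$, and renaming $\varepsilon$ proves Theorem 1. ∎

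### A.4 Proof of Theorem 2(i) and Theorem 3

From here on, a factor $\Lambda^{O(1)}$ in an equality denotes a two-sided bound.

**Zipf laws satisfy Assumption 2.** The bound on $w_{\min}$ is immediate. Let $m=\max(\alpha,\kappa)$. For $1\le y\le d^m$, the number of pairs with $w_{ik}\ge yw_{\min}$ is at least $d\lfloor dy^{-1/m}\rfloor$. It is at most $(1+\Lambda)d^2y^{-1/m}$, since such pairs have $ik\le d^2y^{-1/m}$.

So for $d\le n\le d^2$, the $n$th largest weight is $\Lambda^{O(1)}w_{\min}(d^2/n)^m$. Summing gives

$$T(x)=\Lambda^{O(1)}\,d^2w_{\min}\max(1,d/x)^{(m-1)_+}\qquad(x\ge1).\tag{10}$$

This verifies the tail condition. Every asymptotic value of $R(N)$ in Theorem 2 equals $\Lambda^{O(1)}T(N)$, so the additive error in Theorem 1 is negligible for large $A$. Since $0\le R\le\Lambda$, bounds that hold w.o.p. also give the expectations.

**A counting bound.** The log-probability matrix $Y$ of any width-$N$ model has rank at most $N+1$. Clip its entries to $[-C_0\Lambda,0]$, which does not increase any term of (1), and round them to a grid of mesh $1/d$.

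By Warren (1968), $q$ quadratic polynomials in $n\le q$ variables have at most $(Cq/n)^n$ sign patterns. Apply this to the entries of $Y$ minus the grid points, as functions of the $2(N+1)d$ entries of a factorization. It leaves $e^{O(Nd\Lambda)}$ possible rounded matrices $\hat Y$.

Let $\bar\varphi=\min(\varphi,\Lambda)$, which is $O(\Lambda)$-Lipschitz. For a set $\mathcal E$ of pairs with weights at most $\mu$ and total weight $w(\mathcal E)$, put

$$\Psi=\sum_i\min_y\sum_{k:(i,k)\in\mathcal E}w_{ik}\,\bar\varphi(y-\log\pi_k).$$

Fix $\hat Y$, and let $X_{ij}=w_{ik}\mathbf 1_{\mathcal E}(i,k)\,\bar\varphi(\hat Y_{ij}-\log\pi_k)$ with $k=\tau_i(j)$. Then $0\le X_{ij}\le\mu\Lambda$ and $\sum\mathbb EX_{ij}\ge\Psi$. With $t=\varepsilon/(\mu\Lambda)$, Lemma 2 gives

$$\mathbb Ee^{-t\sum X_{ij}}\le\prod_{ij}\big(\mathbb Ee^{-2tX_{ij}}\big)^{1/2}\le e^{-t(1-\varepsilon)\Psi}.$$

A union bound over $\hat Y$ shows that, w.o.p.,

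$$R^{\rm learn}(N)\ge(1-\varepsilon)\Psi-O(\mu Nd\Lambda^2)-O(w(\mathcal E)\Lambda/d).\tag{11}$$

**The case $m>1$.** Take $\mathcal E=(d/2,d]\times(N\Lambda^3,2N\Lambda^3]$ if $\kappa\ge\alpha$, and its transpose otherwise. Its weights are all of order $\mu\asymp w_{\min}(d/(N\Lambda^3))^m$. In each row, $\log\pi_k$ differs by a positive constant between the first and last thirds of the range. Hence $\Psi\ge c\mu Nd\Lambda^3$.

By (10) and (11), $R^{\rm learn}\ge\Lambda^{-O(1)}T(N)$. By (4) and Theorem 1, $R\le\Lambda^{O(1)}T(N)$. This proves Theorem 3 for $m>1$.

**The case $m\le1$: lower bound.** Take $\mu=1/(Nd\Lambda^3)$ and $\mathcal E=\{w_{ik}\le\mu\}$. The errors in (11) are $o(1)$.

Suppose $\kappa=1$. Under $\pi$, the variable $v=\log k/\Lambda$ is asymptotically uniform on $[0,1]$, and $R_0\sim\Lambda/2$. Consider a row of $\mathcal E$ of the form $\{v\ge v_1\}$. A choice $y=-v_0\Lambda$ with $v_0\in[v_1,1]$ contributes

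$$p_i\Lambda\Big(\int_{v_1}^{v_0}(v_0-v)\,dv+(1-v_0)+o(1)\Big).$$

This is smallest at $v_0=1$, and choices outside $[v_1,1]$ do no better at leading order. The row therefore contributes $p_iR_0((1-v_1)^2+o(1))$, uniformly in $i$.

If $\alpha<1$, then $v_1\to\beta$ on the rows $i\ge d/\Lambda$, which have mass $1-o(1)$. If $\alpha=1$, then $x=\log i/\Lambda$ is asymptotically uniform and $1-v_1=(x-\beta)_++o(1)$. The two limits are $(1-\beta)^2$ and $\int_\beta^1(x-\beta)^2dx=(1-\beta)^3/3$.

Suppose $\kappa<1$, so that $R_0$ has a positive finite limit. Rows with $p_i\le1/(N\Lambda^5)$ contain all $k\ge\varepsilon d$. On that range $\log(d\pi_k)$ is bounded, so the cap in $\bar\varphi$ is inactive at the minimizing $y$. Letting $\varepsilon\downarrow0$, each such row contributes at least $p_i(R_0-o(1))$. The mass of these rows tends to $1$ if $\alpha<1$, and to $1-\beta$ if $\alpha=1$.

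**The case $m\le1$: upper bound.** Take $\sigma=\Lambda^{-1/2}$ and $b_i=\Lambda$. Fit the pairs with $w_{ik}>\Lambda^4/(Nd)$, and set $\delta=0$ elsewhere. There are at most $Nd/\Lambda^4$ fitted pairs, each using budget $O(\Lambda^3)$. An unfitted pair costs

$$p_i\big(e^{\sigma^2/2}/d-\pi_k+\pi_k\log(d\pi_k)\big).$$

For $\kappa=1$, these sum in row $i$ to $p_i\Lambda(\int_{v_1}^1(1-v)\,dv+o(1))$, with the same $v_1$ as above. For $\kappa<1$, every row costs at most $p_i(R_0+o(1))$, and rows with $p_i\ge\Lambda^5/N$ cost nothing.

By Theorem 1, these upper bounds on $R$ match the lower bounds on $R^{\rm learn}\le R$. This proves Theorem 2(i) and the rest of Theorem 3. ∎

### A.5 Proof of Theorem 2(ii) and (iii)

Let $\kappa>1$ and $\kappa\ge\alpha$. The claimed expressions change by a factor $1+O(\varepsilon)$ when $N$ does. By Theorem 1, it suffices to bound $\Phi$ above and below with budget $(1+o(1))Nd$, assuming $\sigma=\Lambda^{O(1)}$ in the lower bound.

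Put

$$H=\sum_{k\le d}k^{-\kappa},\qquad x_i=\Big(1-\frac{\alpha\log(d/i)}{\kappa L}\Big)_+.$$

Given heights $D_i=\Lambda^{O(1)}$, define

$$\nu=\frac1H\Big(\frac{2\kappa}{(2\kappa-1)Nd}\sum_ip_i^{1/\kappa}D_i^{2-1/\kappa}\Big)^\kappa,\qquad K_i=\Big(\frac{p_i}{H\nu D_i}\Big)^{1/\kappa},\qquad u_{ik}=D_i\min\big(1,(K_i/k)^\kappa\big).$$

Then $u_{ik}=\min(D_i,w_{ik}/\nu)$ and $K_i=N(d/i)^{\alpha/\kappa}\Lambda^{O(1)}$. In particular $K_i\ge de^{-Lx_i}\Lambda^{-O(1)}$, with a matching upper bound when $x_i>0$.

Summing over all $k\ge1$, or only over $k\le\Lambda K_i$, gives $\sum_ku_{ik}\sim\frac{\kappa}{\kappa-1}K_iD_i$ and $\sum_ku_{ik}^2\sim\frac{2\kappa}{2\kappa-1}K_iD_i^2$. The choice of $\nu$ therefore yields

$$\sum_{i,k}u_{ik}^2\sim Nd,\qquad\sum_{i,k}u_{ik}(D_i-u_{ik})\sim\frac{Nd}{2(\kappa-1)}.\tag{12}$$

**Upper bound.** Fix $s>0$ and take

$$\sigma=s\sqrt L,\qquad D_i=\sqrt L\,(\chi(s,x_i)+\varepsilon),\qquad b_i=\sigma D_i-\log(\nu/p_i).$$

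Fit the pairs with $k\le K_i$. For the others, put $\delta_{ik}=\min(u_{ik},D_i-g)$.

The function $F(y)=\max_{0\le t\le s}(ty-t^2/2)$ is convex, with $F(0)=0$ and $F(\chi(s,x))=x$. Hence $F(\chi(s,x)+\varepsilon)\ge x+F(\varepsilon)$. Gaussian tail bounds give

$$d\,\mathbb E(g-D_i)_+^2+d\,\mathbb Ee^{\sigma\min(g-D_i,0)}\le2de^{-L(x_i+F(\varepsilon))}=o(K_i).\tag{13}$$

Fitted pairs have $\delta_{ik}=D_i-g+\sigma^{-1}\log(D_i(K_i/k)^\kappa)$, so those in row $i$ use budget at most $(1+o(1))K_iD_i^2$. The others have $\delta_{ik}^2\le u_{ik}^2+(g-D_i)_+^2$. By (12) and (13), the budget is at most $(1+o(1))Nd$.

An unfitted pair has $w_{ik}=\nu u_{ik}$, and its cost is at most

$$\nu\,\mathbb Ee^{\sigma\min(g+u_{ik}-D_i,0)}+\sigma\nu u_{ik}(D_i-u_{ik}+1)+\nu u_{ik}\log D_i.$$

At most $K_i(\sigma D_i)^{1/\kappa}$ ranks have $\sigma u_{ik}>1$. For these the first term is at most $\nu$, and (13) controls it for the rest. So all terms other than $\sigma\nu u_{ik}(D_i-u_{ik})$ sum in row $i$ to $o(\sigma\nu K_iD_i^2)$. The total cost is at most

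$$(1+o(1))\,\frac{\sigma\nu Nd}{2(\kappa-1)}.\tag{14}$$

**Lower bound.** Take a rule with budget at most $Nd$ and $\sigma=s\sqrt L=\Lambda^{O(1)}$. Keep only the rows with $x_i\ge\varepsilon$, also in the definition of $\nu$. For these rows $\Lambda K_i<d/2$. Put

$$D_i=\sqrt L\,\chi(s,x_i),\qquad t_i=(1-\varepsilon)\sqrt L\min(s,\sqrt{2x_i}),$$

$$m_i=\nu\sum_{k\le\Lambda K_i}u_{ik},\qquad V_i=\frac{m_i\mathbf 1\{g>t_i\}}{\lceil d/2\rceil\,\mathbb P(g>t_i)}.$$

Bound the cost below using

$$w_{ik}\varphi(y)\ge\begin{cases}\nu u_{ik}(-y-1),&k\le\Lambda K_i,\\ V_i\big(y-\log(1+V_i/w_{ik})\big),&k>d/2,\\ 0,&\text{otherwise.}\end{cases}$$

The second line follows by minimizing $w\varphi(y)-Vy$ over $y$. When we sum over $k$ and take expectations, $b_i$ cancels.

In the first range, $w_{ik}\ge\nu\Lambda^{-O(1)}$. In the second, $w_{ik}+V_i\le\nu\Lambda^{O(1)}e^{-Lx_i+t_i^2/2}$. So row $i$ costs at least

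$$m_i\big(\sigma t_i+Lx_i-t_i^2/2-O(\log\Lambda)\big)+\sigma\Big(\sum_{k>d/2}\mathbb EV_i\delta_{ik}-\nu\sum_{k\le\Lambda K_i}u_{ik}\mathbb E\delta_{ik}\Big).$$

By concavity in $t$ in the definition of $\chi$, the first term is at least $(1-\varepsilon-o(1))m_i\sigma D_i$. Moreover,

$$\sum_{k>d/2}\mathbb EV_i^2\le\nu^2K_i\Lambda^{O(1)}e^{-Lx_i+t_i^2/2}=o(\nu^2K_i).$$

By Cauchy–Schwarz and (12), the displacement terms sum over all rows to at least $-(1+o(1))\sigma\nu Nd$. Using (12) again, the cost is at least $1-O(\varepsilon)$ times the expression in (14).

**The constants.** Since $\chi(s,x)\ge\max(x/s,\sqrt{2x})$, the lower bound diverges relative to its value at $s=1$ as $s\to0$ or $s\to\infty$. We may therefore confine $s$ to a compact subset of $(0,\infty)$.

Give $x_i$ the weight $p_i^{1/\kappa}$. If $\alpha<\kappa$, the total weight is asymptotic to $dp_d^{1/\kappa}\kappa/(\kappa-\alpha)$ and concentrates at $x=1$. If $\alpha=\kappa$, the weights divided by $\zeta(\kappa)^{-1/\kappa}L$ converge to Lebesgue measure on $[0,1]$ plus a finite atom at $0$, where $\chi$ vanishes. In both cases, letting $\varepsilon\downarrow0$ gives

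$$R(N)\sim\frac{(2\kappa/(2\kappa-1))^\kappa}{2(\kappa-1)\zeta(\kappa)}\,(Nd)^{1-\kappa}L^\kappa\;\min_{s>0}\,s\Big(\sum_ip_i^{1/\kappa}\chi(s,x_i)^{2-1/\kappa}\Big)^\kappa.$$

For $\alpha=\kappa$, this is (iii). For $\alpha<\kappa$, the function $s\chi(s,1)^{2\kappa-1}$ is minimized at $s^2=2(1-1/\kappa)$, with value

$$\Big(\frac{2(\kappa-1)}{\kappa}\Big)^{1-\kappa}\Big(\frac{2\kappa-1}{\kappa}\Big)^{2\kappa-1}.$$

Substituting gives (ii). ∎

### A.6 Proof of Theorem 2(iv)

Let $\mathcal C(B)$ be the value of (3) with budget $B$. Rescaling $x$ gives $\mathcal C(B)=B^{1-\alpha}\mathcal C$.

**The constant is finite.** Choose $r>1$ with $\alpha-r(\kappa-1)_+>1$. For $x\ge2$, define the *tail rule* by taking $b=\sigma^2/2$, fitting $u\le x^{-r}$, and setting $\delta=0$ otherwise. Up to a polynomial in $\sigma$, $1/\sigma$ and $\log x$, its budget density in $x$ is at most $x^{-r}$ and its cost density is at most $x^{-\alpha+r(\kappa-1)_+}$. Both are integrable. Fitting everything on $x<2$ and rescaling shows $\mathcal C<\infty$.

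**The constant is positive.** For any admissible rule, a set of $x\in[0,512]$ of measure at least $256$ has $\int\mathbb E\delta^2du\le1/256$. Fix such an $x$, let $u$ be uniform, and put $q=\max(\sigma,\kappa)$.

The variable $\sigma g+\kappa\log u$ has density at most $1/q$. It is thus at distance at least $q/4$ from $b(x)$ with probability at least $1/2$. Also $\sigma|\delta|\le q/8$ with probability at least $3/4$. So the residual has size at least $\kappa/8$ with probability at least $1/4$, and $\mathcal C>0$.

**Discretization.** Identify $(i,k)$ with the cell $((i-1)/N,i/N]\times((k-1)/d,k/d]$, and let $(\bar x,\bar u)$ be its upper corner. By Jensen's inequality on cells, $\Phi(BN)/(Nd\,p_N\pi_d)$ is the value of problem (3) with budget $B$ on $x\le d/N$, with $(\bar x,\bar u)$ replacing $(x,u)$ in the weight and the logarithm.

To exchange $\log u$ and $\log\bar u$ without changing residuals, add $\pm\kappa\log(\bar u/u)/\sigma$ to $\delta$. This correction has squared norm $O(1/(N\sigma^2))$. The discrete weights are no larger than the continuous ones, so

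$$\limsup\frac{\Phi(BN)}{Nd\,p_N\pi_d}\le\mathcal C(B).$$

Conversely, take a trimmed discrete rule with $\sigma=\Lambda^{O(1)}$, and make the same correction. Let $X=d^{(1-\beta)/3}$. Build a continuous rule in three regions.

- On $N^{-1/2}\le x\le X$ and $u\ge d^{-1/2}$, keep the corrected rule. The two weights have ratio $1+o(1)$ there.
- On the rest of $x\le X$, fit everything. This uses budget $(N^{-1/2}+Xd^{-1/2})\Lambda^{O(1)}=o(1)$.
- On $x>X$, use the tail rule, which adds $o(1)$ to both budget and cost.

The normalized cost of the discrete rule is therefore at least $\mathcal C(B)-o(1)$. Apply Theorem 1 with $B=1\pm\varepsilon$, let $\varepsilon\downarrow0$, and use $Np_N\sim N^{1-\alpha}/\zeta(\alpha)$. ∎
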